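# The Optimization Trajectory of Importance Weighted Variational Inference: Sharp Convergence Times for the Gradient Flow of the VR-IWAE Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance-weighted variational inference (VI) replaces the Evidence Lower BOund (ELBO) by a tighter bound built from $N$ samples, such as the IWAE or VR-IWAE bound. Analyses of single gradient steps suggest that an expressive variational family recovers from a poor initialization much as it would under the ELBO. We determine the whole trajectory for the fully expressive reparameterized family and find that recovery is exponentially slow, even with exact gradients. The gradient flow of the VR-IWAE bound converges globally whenever the posterior satisfies a Poincaré inequality. However, from an initialization with collapsed weights and Kullback-Leibler divergence $K$, it moves mass to the posterior one quantile at a time, in decreasing order of initial weight, and leaves the rest in place. Reaching total variation distance $u$ takes time $\exp\{(1+o(1))\min(N\log(1/u),(1-\alpha)K)\}$, against polynomial time for the ELBO. With log-normal initial weights, the IWAE gap decays like $1/(2\log t)$. For a fixed model we find the exact polynomial rate of convergence. Finally, tuning $\alpha$ through the effective sample size reaches any prescribed overlap with the posterior in polynomial time.

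## 1 Introduction

Variational inference approximates a posterior density by maximizing a lower bound on the marginal log-likelihood. Importance weighting tightens the standard bound. The resulting objectives include the IWAE bound (Burda et al., 2016), the Variational Rényi bound (Li and Turner, 2016) and the VR-IWAE bound (Daudel et al., 2023), which connects them through a sample size $N$ and a parameter $\alpha\in[0,1)$.

The optimization of these objectives has mostly been studied through the Signal-to-Noise Ratio (SNR) of one gradient step. Rainforth et al. (2018) showed that the SNR of the reparameterized (REP) estimator can vanish as $N$ grows, and Tucker et al. (2019) introduced the doubly-reparameterized (DREP) estimator in response. Daudel and Roueff (2024) compared the two rigorously. Under a Gaussian random field assumption, they also showed that the SNR reverts to that of the ELBO when the variational approximation is poor. They infer that a sufficiently expressive family is driven out of this regime, with $N>1$ costing extra computation but leaving the early trajectory essentially unchanged.

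We study this question at the level of the trajectory, allowing the reparameterization map to be an arbitrary function. The flow does leave the poor regime, but on a very different path and time scale from the ELBO flow. Our contributions are the following.

(i) **Global convergence with matching lower bounds.** We give two non-asymptotic estimates, one for the mass that has reached the posterior and one for the mass that has not moved (Theorems 1 and 2). Both are read off from the law of the initial weights. They yield the exact convergence exponent for a fixed model (Theorem 3).

(ii) **The trajectory from a poor initialization.** When the initial Kullback-Leibler (KL) divergence $K$ is large, we prove that
$$
q_t\approx(1-u_t)\,\pi+q_0\mathbf 1_{A(u_t)},\qquad u_t=t^{-1/(N-1)},
$$
until time about $e^{(1-\alpha)K}$ (Theorem 4). Here $\pi$ is the posterior and $A(u)$ holds the fraction $u$ of $q_0$ with the lowest weights. Log-normality is not required. In the log-normal case we also compute the value of the bound along the way (Theorem 5).

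(iii) **Algorithmic consequences.** We prove a polynomial-time guarantee for tuning $\alpha$ through the effective sample size, a mechanism whose study Daudel and Roueff leave open (Theorem 6). We also exhibit the exponential slowdown for the actual REP and DREP iterations in a finite-dimensional family (Proposition 2).

All proofs are in the appendix.

## 2 Background

Fix a model parameter $\theta$ and an observation $x$, and write $\pi(z)=p_\theta(z|x)$ for $z\in\mathbb R^d$. For a variational density $q$, let $w=\pi/q$ be the normalized weight and let $\rho=q/\pi$. Throughout, $\beta=1-\alpha$. The VR-IWAE bound equals $\log p_\theta(x)-\Gamma_N^{(\alpha)}(q)$, where the gap is
$$
\Gamma_N^{(\alpha)}(q)=-\frac1\beta\,\mathbb E\log\Big(\frac1N\sum_{j=1}^Nw(Z_j)^\beta\Big),\qquad Z_j\overset{\text{i.i.d.}}{\sim}q .
$$
The case $\alpha=0$ is the IWAE bound and the case $N=1$ is the ELBO. One has $0\le\Gamma_N^{(\alpha)}(q)\le\mathrm{KL}(q\|\pi)$.

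Suppose that $Z=F_\phi(\varepsilon)\sim q_\phi$ for $\varepsilon\sim\tilde q$, and let $G_j=w(Z_j)^\beta/\sum_kw(Z_k)^\beta$. The REP and DREP estimators are averages of $M$ independent copies of, respectively,
$$
\sum_{j=1}^NG_j\,\nabla_\phi\big[\log w_\phi(F_\phi(\varepsilon_j))\big]
\qquad\text{and}\qquad
\sum_{j=1}^Nh(G_j)\,\partial_\phi F_\phi(\varepsilon_j)^{\top}\nabla_z\log w(Z_j), \tag{1}
$$
where $h(g)=\alpha g+\beta g^2$. Both are unbiased for the gradient of the bound (Daudel et al., 2023).

## 3 Analyzing the Importance-weighted VI Trajectory

### 3.1 Notation and Definition of the Flow

We write $Q_t$ for the law with density $q_t$, $\mathrm{TV}(q,\pi)=\frac12\|q-\pi\|_1$, and $\mathcal V$ for the space of $f\in L^2(\pi)$ with weak gradient in $L^2(\pi)$. The letter $C$ denotes a universal constant, and $a\ll b$ means $a=o(b)$. Two assumptions are in force throughout Section 3.

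**(A1)** $\pi$ is continuous and positive, and there is $\lambda>0$ such that $\lambda\,\mathbb V_\pi(f)\le\int\|\nabla f\|^2d\pi$ for all $f\in\mathcal V$.

**(A2)** $\rho_0$ is positive and $C^1$. For $Z\sim q_0$, the law of $w_0(Z)$ has no atom, and both $K=\mathrm{KL}(q_0\|\pi)$ and $I=\mathbb E\|\nabla\log w_0(Z)\|^2$ are finite.

For $q=\rho\pi$ and $r\ge0$, define the *mobility*
$$
H[\rho](r)=N\,\mathbb E\,h(G(r)),\qquad G(r)=\Big(1+r^\beta\sum_{j=2}^N\rho(Z_j)^{-\beta}\Big)^{-1},\qquad Z_j\overset{\text{i.i.d.}}{\sim}q .
$$
Thus $G(r)$ is the self-normalized weight that a point with $\rho=r$ receives in a batch of size $N$.

Take the map $F\in L^2(\tilde q)$ itself as the variational parameter. By (1), the gradient of the bound is $\{H[\rho](\rho)\nabla\log w\}\circ F$. Gradient ascent moves each point with this velocity, so with $H_t=H[\rho_t]$ the density obeys
$$
\partial_tq_t=\nabla\cdot\big(q_t\,H_t(\rho_t)\,\nabla\log\rho_t\big). \tag{2}
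$$
This is the Wasserstein gradient flow of $\Gamma_N^{(\alpha)}$, and the formal small-step limit of both REP and DREP. For $N=1$ it is the Fokker-Planck equation (Jordan et al., 1998). The computation above only motivates (2). Our theorems concern its solutions in the following sense.

**Definition 1.** Probability densities $(q_t=\rho_t\pi)_{t\ge0}$ form a *solution* of (2) if the following hold.

(i) On bounded time intervals, $\rho\wedge R\in L^2(dt;\mathcal V)$ for all $R>0$, and $H_t(\rho_t)\nabla\rho_t\in L^1(dt\otimes\pi)$. Here $\nabla\rho$ means $\nabla(\rho\wedge R)$ on $\{\rho<R\}$.

(ii) For $\chi\in C_c^\infty$ and $t\ge0$, $\int\chi(\rho_t-\rho_0)\,d\pi=-\int_0^t\int H_s(\rho_s)\nabla\rho_s\cdot\nabla\chi\,d\pi\,ds$.

(iii) There is a set $\mathcal S\subset[0,\infty)$ of full measure, containing $0$, such that for $s\in\mathcal S$ and $t>s$,
$$
\int f\psi\Big(\frac{\rho_t}f\Big)d\pi-\int f\psi\Big(\frac{\rho_s}f\Big)d\pi\le-\int_s^t\!\!\int H_{s'}(\rho_{s'})\,\nabla\rho_{s'}\cdot\nabla\Big[\psi'\Big(\frac{\rho_{s'}}f\Big)\Big]d\pi\,ds' . \tag{3}
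$$
This is required for all $f\in\mathcal V$ with $\log f$ bounded and all convex $\psi\in C^2([0,\infty))$ with $\psi''$ compactly supported.

For smooth solutions with enough decay, (3) is an equality obtained by integrating by parts. Entropy formulations of this kind are standard for degenerate diffusions (Carrillo, 1999).

**Proposition 1.** *A solution exists for every $N\ge1$ and $\alpha\in[0,1)$. The same is true when $\alpha$ is replaced by a measurable schedule $t\mapsto\alpha_t\in[0,1)$.*

The proof is deferred to Appendix A. We do not claim uniqueness: every result below holds for every solution.

### 3.2 Key Technical Results on Relaxation and Freezing

Let $F_0$ be the distribution function of $w_0(Z)$ and let $A(u)=\{z:F_0(w_0(z))\le u\}$, so that $Q_0(A(u))=u$. For $u\in(0,1)$, set
$$
R(u)=\min\{R\ge2:Q_0(\rho_0>R)\le u\},\qquad \tau(u)=\min\big\{u^{-(N-1)},\,R(u)^\beta\big\}.
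$$
Up to the truncation at $2$, $1/R(u)$ is the $u$-quantile of the initial weights. Lower-order factors are expressed through
$$
\Lambda(u)=\log\frac{4NR(u)}u,\qquad J(u)=\sup_{Q_0(B)\ge u}\mathbb E\big[\|\nabla\log w_0(Z)\|^2\,\big|\,Z\in B\big]\in[I,I/u].
$$

**Theorem 1 (Relaxation).** *Let $N\ge1$, $u\in(0,1)$ and $\delta\in(0,1]$. For all*
$$
t\ge\frac{108\,N\Lambda(u)^3}{\lambda\delta^2}\,\tau(u),
$$
*we have $\int((1-u)\pi-q_t)_+\,dz\le\delta u$, and hence $\mathrm{TV}(q_t,\pi)\le(1+\delta)u$. In particular, $q_t\to\pi$ in total variation.*

**Theorem 2 (Freezing).** *Let $N\ge2$ and $0<u<v<1$ with $R(u)\ge eR(v)$. Write $\Lambda=\Lambda(u)$. There is $u'\in[u,v]$ such that $\pi(A(u'))\le u'/R(v)$ and, for all $t\ge0$,*
$$
\frac1{u'}\int_{A(u')}(q_0-q_t)_+\,dz\le CN\Lambda^2\sqrt{J(u)}\left[t\big(v^{N-1}+R(u)^{-\beta}\big)+\frac{N^4\Lambda^3}{\lambda}\Big(\frac{R(v)}{R(u)}\Big)^{\beta}\right]^{1/2}.
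$$

The proofs are deferred to Appendix B. When nearby quantiles of the initial weights differ by a large factor, the last term is negligible. Theorem 2 then says that the mass on $A(u')$ stays in place almost until the time $\tau(u)$ of Theorem 1.

The two terms of $\tau(u)$ correspond to the two ways in which a point of rank $u$ can move. It may have the largest weight in its batch, which happens with probability $u^{N-1}$. Or it may compete with points that have already reached the posterior, and then its share of the gradient is of order at most $R(u)^{-\beta}$.

**Assumptions.** (A1) holds for every positive log-concave density (Bobkov, 1999) and is stable under bounded continuous perturbations of $\log\pi$. In (A2), $I$ is the initial mean squared velocity of the ELBO flow. The weights need not be bounded, bounded away from zero, or of finite variance.

**Related work and broader impact.** Jiang et al. (2026) derive the Wasserstein gradient of the IWAE and VR-IWAE bounds, and study its SNR and its projection onto Gaussian families. We know of no earlier convergence rates for (2) with $1<N<\infty$.

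Formally, as $N\to\infty$ and after a time change, (2) becomes a weighted fast diffusion equation for $\alpha>0$ and an ultrafast one for $\alpha=0$. Exponential convergence of the latter is known on compact domains (Iacobelli et al., 2019), and on $\mathbb R^d$ when $\rho_0$ is bounded above and below (Fathi and Iacobelli, 2025; Huang and Tong, 2025). Rates that depend on the initial tails are known for fast diffusion (Fila et al., 2012). The scale $u^{-(N-1)}$ has no counterpart in these limiting equations. Its mechanism resembles the starvation of hypotheses in winner-takes-all training (Rupprecht et al., 2017).

### 3.3 Asymptotics of the flow as $t\to\infty$

Daudel and Roueff assume a power bound on the lower tail of the weights in order to control inverse moments. The exponent of that tail turns out to determine the convergence rate.

**Theorem 3.** *Fix $N\ge2$ and $\alpha\in[0,1)$. Assume that $\|\nabla\log w_0(Z)\|$ has moments of all orders and that $F_0(y)=y^{\kappa+o(1)}$ as $y\downarrow0$, for some $\kappa>0$. Then*
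$$
\lim_{t\to\infty}\frac{-\log\mathrm{TV}(q_t,\pi)}{\log t}=\max\Big\{\frac1{N-1},\frac{\kappa}{1-\alpha}\Big\}.
$$

The proof is deferred to Appendix C.1.

**Example 1.** Let $\pi=\mathcal N(0,1)$ and $q_0=\mathcal N(0,s^2)$ with $s>1$. Then $\log w_0(Z)=\log s-(s^2-1)\xi^2/2$ with $\xi\sim\mathcal N(0,1)$, so $\kappa=1/(s^2-1)$. The ELBO flow converges exponentially fast, whereas every flow with $N\ge2$ converges polynomially. For $\alpha=0$ and $s^2\ge N$, the rate is $t^{-1/(N-1)+o(1)}$.

### 3.4 The flow from a poor initialization

We now fix $\alpha$ and let $(d,\pi,q_0,N)$ vary so that $K\to\infty$, under the following assumptions.

**(B1)** $1/\lambda$ and $I$ are at most $K^{O(1)}$.

**(B2)** For some $\sigma$ with $\log K\ll\sigma\ll K$, the variable $(\log w_0(Z)+K)/\sigma$ converges in distribution to a law without atoms.

**(B3)** $N\gg\log K$. Moreover, either $\log N\ll\sigma$, or $\log w_0(Z)$ is Gaussian and $\log N\ll K$.

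If $\log w_0(Z)$ is Gaussian, then $\mathbb Ew_0(Z)=1$ forces its law to be $\mathcal N(-K,2K)$, and (B2) holds with $\sigma=\sqrt{2K}$. The growth condition $\log N\ll K$ is that of Daudel and Roueff.

**Theorem 4.** *Assume (B1)–(B3) and let $u_t=\min\{1,t^{-1/(N-1)}\}$. For every $\epsilon\in(0,1)$,*
$$
\sup_{0\le t\le e^{(1-\epsilon)\beta K}}\big\|q_t-(1-u_t)\pi-q_0\mathbf 1_{A(u_t)}\big\|_1\to0,\qquad\sup_{t\ge e^{(1+\epsilon)\beta K}}\mathrm{TV}(q_t,\pi)\to0. \tag{4}
$$
*Moreover, for fixed $u\in(0,1)$, the time $T(u)=\inf\{t:\mathrm{TV}(q_t,\pi)\le u\}$ satisfies*
$$
\log T(u)=(1+o(1))\min\{N\log(1/u),\,(1-\alpha)K\}. \tag{5}
$$

The proof is deferred to Appendix C.2. By contrast, for $N=1$, Theorem 1 gives $T(u)\le K^{O(1)}$ under (B1).

One might hope that the frozen mass is harmless, since importance weighting discards it. The next result shows that it also limits the objective being optimized.

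**Theorem 5.** *Assume (B1), that $\log w_0(Z)$ is Gaussian and that $N\le K^{O(1)}$. Let $t$ satisfy $\log K\ll\log t\ll N$ and $\log t\le(1-\epsilon)\beta K$ for some fixed $\epsilon>0$. Then*
$$
\Gamma_N^{(\alpha)}(q_t)=
\begin{cases}
\dfrac{1+o(1)}{2\log t}&\text{if }\alpha=0,\\[2ex]
\dfrac{\alpha}{1-\alpha}\log\dfrac N{\log t}+o(1)&\text{if }\alpha\in(0,1).
\end{cases}
$$

The proof is deferred to Appendix C.3. It shows that, after training for time $t$, only about $\log t$ of the $N$ samples are useful. In this range the leading term of the trained IWAE gap does not depend on $N$.

**Example 2.** Let $\pi=\mathcal N(\theta,I_d)$ and $q_0=\mathcal N(\phi,I_d)$, as in Example 1 of Daudel and Roueff. Then $\lambda=1$, $I=2K=\|\theta-\phi\|^2$ and the log-weights are Gaussian, so Theorems 4 and 5 apply. Two comparisons are instructive.

- The ELBO flow satisfies $\mathrm{KL}(q_t\|\pi)=Ke^{-2t}$, which bounds every gap $\Gamma_N^{(\alpha)}$. It therefore optimizes the IWAE bound far faster than the IWAE flow does.
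- If only the mean $\phi$ is trained, (1) gives $\dot\phi=\mathbb E[\sum_jh(G_j)](\theta-\phi)$. Since $\sum_jh(G_j)\ge\alpha+\beta/N$, the divergence is at most $Ke^{-2(\alpha+\beta/N)t}$. With the same objective, target and initialization, it is enlarging the family that causes the exponential slowdown.

**Example 3.** Let $\pi$ and $q_0$ be $d$-fold products of a fixed pair that satisfies (A1)–(A2) and whose log-weight has finite variance. The Poincaré inequality tensorizes, $K$ and $I$ are proportional to $d$, and the central limit theorem gives (B2) with $\sigma=\sqrt d$. Theorem 4 thus applies whenever $N\gg\log d$ and $\log N\ll\sqrt d$.

These results do not contradict the SNR theorems of Daudel and Roueff. Those theorems compare the mean and the noise of one gradient coordinate, in families where the log-weights stay Gaussian. An expressive family splits the log-weights into two clusters, and the slowdown appears once it does.

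### 3.5 Discussion and practical guidance

**Budget allocation.** Daudel and Roueff recommend starting with $N=1$, which saves a factor $N$ per step. For the flow (2), the saving is exponential. Variance reduction cannot replace this first phase, because (2) already uses exact gradients. Speeding up time by a polynomial in $N$ and $K$ does not change (5) either.

**Tuning of $\alpha$.** Alternatively, one can keep $N$ and adapt $\alpha$ so as to control the population effective sample size
$$
\mathrm{ESS}_t=\frac{(\mathbb E\,w_t(Z)^{1-\alpha_t})^2}{\mathbb E\,w_t(Z)^{2(1-\alpha_t)}},\qquad Z\sim q_t .
$$
Andrade (2026) uses a rule of this type to stabilize the SNR. It also prevents freezing, up to the chosen threshold.

**Theorem 6.** *Let $\omega,\delta\in(0,1)$. Consider a solution of (2), driven by a schedule $(\alpha_t)$, along which $\mathrm{ESS}_t\ge\omega$ for almost every $t$. Then*
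$$
\int(\omega\pi-q_t)_+\,dz\le3\delta\qquad\text{for all}\quad t\ge\frac{18N}{\lambda\delta^4}\Big(\frac{K+1}{1-\omega}+\log\frac{8N}{1-\omega}\Big)^2 .
$$
*In particular, $\mathrm{TV}(q_t,\pi)\le1-\omega+3\delta$ at these times.*

The proof is deferred to Appendix C.4.

## 4 A stochastic gradient example

The slowdown does not depend on continuous time or on an infinite-dimensional parameter. Let $\pi=\mathcal N(0,I_d)$, fix $u\in(0,1)$, and consider
$$
q_\phi=(1-u)\,\mathcal N(\phi_1,I_d)+u\,\mathcal N(\phi_2,I_d).
$$
We reparameterize by $Z=\phi_L+\xi$, where $L\in\{1,2\}$ has $\mathbb P(L=2)=u$ and $\xi\sim\mathcal N(0,I_d)$.

**Proposition 2.** *Let $b>0$ satisfy $b^2\ge\max\{4d,-\log(u(1-u))\}$, and let $\|\phi_1^0\|\le b$ and $\|\phi_2^0\|=10b$. Run stochastic gradient ascent with the REP or DREP estimator, any $M,N\ge1$ and any step sizes in $[0,1]$. Then, for all $T\ge1$,*
$$
\mathbb P\Big(\max_{k\le T}\|\phi_2^k-\phi_2^0\|>b\Big)\le T\big(12u^N+27MN\,e^{-(1-\alpha)b^2/8}\big).
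$$

The proof is deferred to Appendix D. The initial KL divergence is of order $ub^2$, so both time scales in (5) reappear as iteration counts.

## 5 Conclusion

For the fully expressive reparameterized family, the trajectory of importance-weighted VI is governed by the quantiles of the initial weights. The flow converges globally. From a poor initialization, however, the mass that arrives first removes the gradient signal from the rest. An ELBO phase or an effective sample size constraint avoids this.

Our analysis keeps $\theta$ fixed and uses the $L^2$ metric on the reparameterization map. Example 2 shows that a parameterization which couples distant regions can be much faster, and the lower bounds do not cover methods that also reweight mass. Locating neural parameterizations between these extremes remains open.

## Appendix A. Mobility Bounds and Existence

### A.1 Preliminary lemma

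**Lemma 1.** *Let $q=\rho\pi$ be a probability density with law $Q$, and let $H=H[\rho]$.*

*(i) $H\le N$, $H$ is non-increasing, and $r\mapsto r^2H(r)$ is non-decreasing.*

*(ii) $H(r)\ge Q(\rho>r)^{N-1}/N$.*

*(iii) If $y\ge\max\{1,r^\beta\,\mathbb Ew(Z)^\beta\}$, then $H(r)\ge\max\{\alpha/y,1/(Ny^2)\}$. In particular, $H(r)\ge\max\{\alpha r^{-\beta},1/(Nr^2)\}$ for $r\ge1$.*

*Proof.* On $[0,1]$, $h$ is increasing and $\max\{\alpha g,g^2\}\le h(g)\le g$. The function $G(r)$ is non-increasing, and $rG(r)$ is non-decreasing because $\beta\le1$. Since $r^2h(G)=\alpha r(rG)+\beta(rG)^2$, (i) follows.

If $\rho(Z_j)>r$ for all $j\ge2$, then $G(r)\ge1/N$, which gives (ii). Jensen's inequality gives $\mathbb EG(r)\ge1/(Ny)$ and $\mathbb Ew(Z)^\beta\le1$, which give (iii). ∎

### A.2 Proof of Proposition 1

All bounds below are uniform in $\alpha$, so the argument covers schedules. We use the following continuity property. If probability densities $\rho^n$ converge to $\rho$ in $L^1(\pi)$ and almost everywhere, and $r_n\to r$, then
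$$
H[\rho^n](r_n)\to H[\rho](r). \tag{6}
$$
Indeed, write $H[\rho^n](r_n)$ as an integral against $\pi^{\otimes(N-1)}$. The integrand converges almost everywhere and is dominated by $N\prod_j\rho^n(z_j)$, which converges in $L^1$.

**First step: bounded initial data.** Suppose $\rho_0\le B$. Let $\mathcal K\subset L^2([0,1]\times\mathbb R^d,dt\otimes\pi)$ be the closed convex set of $v$ with $0\le v\le B$ and $\int v_t\,d\pi=1$ for almost every $t$. For $v\in\mathcal K$, Lemma 1 shows that $a_v=H[v_t](v_t)$ takes values in $[1/(NB^2),N]$.

Lions' theorem for bounded, uniformly elliptic, time-measurable forms (Brezis, 2011, Theorem 10.9) gives a unique $\rho\in L^2(\mathcal V)\cap C(L^2(\pi))$ with $\partial_t\rho\in L^2(\mathcal V')$, initial value $\rho_0$, and
$$
\langle\partial_t\rho,\chi\rangle=-\int a_v\nabla\rho\cdot\nabla\chi\,d\pi,\qquad\chi\in\mathcal V .
$$
Testing with $1$, $(\rho-B)_+$ and $\rho_-$ shows that $\rho\in\mathcal K$. Testing with $\rho$ bounds $\rho$ in $L^2(\mathcal V)$, and hence $\partial_t\rho$ in $L^2(\mathcal V')$, uniformly in $v$. The Aubin-Lions lemma on balls, together with $0\le\rho\le B$, shows that $v\mapsto\rho$ has relatively compact range.

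This map is also continuous. If $v^n\to v$, then (6) gives $a_{v^n}\to a_v$ almost everywhere along subsequences. Every limit point of the $\rho^n$ therefore solves the linear problem for $v$, whose solution is unique.

Schauder's theorem provides a fixed point, and we repeat the construction on successive unit intervals. The chain rule in $L^2(\mathcal V)\cap W^{1,2}(\mathcal V')$ gives (3), with equality, for all $s<t$. Testing with $\log(\rho+\epsilon)$ and letting $\epsilon\downarrow0$ gives
$$
\int\rho_t\log\rho_t\,d\pi+\int_0^t\!\!\int H_s(\rho_s)\frac{\|\nabla\rho_s\|^2}{\rho_s}\,d\pi\,ds\le\int\rho_0\log\rho_0\,d\pi. \tag{7}
$$

**Second step: general initial data.** Let $\rho^n$ be such a solution started from the normalization of $\rho_0\wedge n$, and put $a^n=H[\rho_t^n](\rho_t^n)$. The initial entropies are bounded by some $K'<\infty$. By (7), the $\rho_t^n$ are uniformly integrable, and Cauchy-Schwarz gives
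$$
\int_s^t\!\!\int a^n\|\nabla\rho^n\|\,d\pi\,ds'\le\sqrt{NK'(t-s)}. \tag{8}
$$
By the Arzelà-Ascoli and Dunford-Pettis theorems, along a subsequence $\rho_t^n\to\rho_t$ weakly in $L^1(\pi)$ for every $t$.

Let $\mathcal F(\rho)=\int\|\nabla(\rho/(1+\rho))\|^2d\pi$. Lemma 1 gives $Na^n/\rho^n\ge(1+\rho^n)^{-4}$, so $\int_0^\infty\mathcal F(\rho_t^n)\,dt\le NK'$. By the Rellich and Vitali theorems, the densities with entropy at most $K'$ and $\mathcal F\le L$ form a relatively compact subset of $L^1(\pi)$. Hence, for every $t$,
$$
\|\rho_t^n-\rho_t\|_{L^1(\pi)}\,\mathbf 1\{\mathcal F(\rho_t^n)\le L\}\to0 .
$$
The excluded times have measure at most $NK'/L$. Thus $\rho^n\to\rho$ in $L^1(dt\otimes\pi)$ on bounded time intervals.

Along a further subsequence, the convergence holds almost everywhere, and in $L^1(\pi)$ for all $t$ in a set $\mathcal S\ni0$ of full measure. By (6), $a^n\to H_t(\rho_t)$ almost everywhere. By (7) and Lemma 1, $\nabla(\rho^n\wedge R)\to\nabla(\rho\wedge R)$ weakly in $L^2$ for each $R$.

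The part of the integral (8) on $\{\rho^n>R\}$ is uniformly small for large $R$, by Cauchy-Schwarz and uniform integrability. This proves (i) and (ii) of Definition 1.

It remains to pass to the limit in (3). The term at $s\in\mathcal S$ converges, and the term at $t$ is weakly lower semicontinuous by convexity. The integrand on the right is
$$
a^n\psi''(\rho^n/f)\Big(\frac{\|\nabla\rho^n\|^2}f-\frac{\rho^n\,\nabla\rho^n\cdot\nabla f}{f^2}\Big),
$$
which involves only a fixed truncation of $\rho^n$. Its coefficients converge boundedly almost everywhere. The integral of the first term is therefore lower semicontinuous, and that of the second converges. This proves (3). ∎

## Appendix B. Deferred Proofs of Section 3.2

By dominated convergence, (3) extends to convex $\psi\in C^1$ whose second derivative is a continuous function multiplied by some $\mathbf 1_{[0,R)}$. For $r>0$, put
$$
E_t(r)=\int(\rho_t-r)_+\,d\pi\le Q_t(\rho_t>r),
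$$
so that $E_t(1)=\mathrm{TV}(q_t,\pi)$. Taking $f=1$ in (3) and approximating $(\cdot-r)_+$ uniformly gives
$$
E_t(r)\le E_s(r),\qquad s\in\mathcal S,\ t\ge s. \tag{9}
$$
We have $(y\log y)_+=(y-1)_++\int_1^\infty(y-r)_+\,dr/r$ and $y\log y\ge-1$. So (9) implies
$$
\mathbb E_{Z\sim q_t}(\log\rho_t(Z))_+\le K+1. \tag{10}
$$

### B.1 Proof of Theorem 1

Fix $u\in(0,1)$ and $\delta\in(0,1]$. Write $c=1-u$, $R=R(u)$, $\Lambda=\Lambda(u)$ and
$$
D_t=\int(c-\rho_t)_+\,d\pi=E_t(c)-u .
$$
By (9), $E_t(R)\le u$ for all $t$. The next lemma also holds for schedules $(\alpha_t)$.

**Lemma 2.** *Let $a>0$. Suppose that for almost every $s$ there are $r_s\in[c,R]$ and $\vartheta_s\in[1/R,1]$ with*
$$
\int(\rho_s\wedge r_s-c)_+\,d\pi\ge\vartheta_sD_s\qquad\text{and}\qquad\vartheta_sH_s(r_s)\ge a. \tag{11}
$$
*Then $D_t\le\delta u$ for all $t\ge18\Lambda^2/(\lambda a\delta^2)$.*

The integral in (11) equals $D_s+u-E_s(r_s)$. The first condition therefore holds with $\vartheta_s=1$ whenever $E_s(r_s)\le u$.

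*Proof.* Let $\eta=\delta u/(4R)$ and $\Lambda'=\Lambda+\log(1/\delta)$. Define $\psi$ by
$$
\psi(c)=\psi'(c)=0,\qquad\psi''(y)=\frac{\mathbf 1\{y<R\}}{\eta+|y-c|},
$$
and let $Y_s=\int\psi(\rho_s)\,d\pi$. Since $|\psi'|\le\log(1+R/\eta)\le2\Lambda'$,
$$
Y_s\le2\Lambda'\int|\rho_s-c|\,d\pi=2\Lambda'(2D_s+u)\le4\Lambda' .
$$

Suppose $D_t>\delta u$. For $s\in\mathcal S\cap[0,t]$, (9) gives $D_s>\delta u$, and hence $Y_s\le6\Lambda'D_s/\delta$. Since $D_t/\eta\ge8$, Jensen's inequality gives
$$
Y_t\ge\psi(c-D_t)=(\eta+D_t)\log(1+D_t/\eta)-D_t\ge D_t>\delta u .
$$

We next bound the dissipation $\mathcal D_s=\int H_s(\rho_s)\psi''(\rho_s)\|\nabla\rho_s\|^2d\pi$ from below. Put $y_-=(c-\rho_s)_+$, $y_+=(\rho_s\wedge r_s-c)_+$ and $k(y)=\sqrt{\eta+y}-\sqrt\eta$. As $H_s$ is non-increasing,
$$
\mathcal D_s\ge4H_s(r_s)\int\big(\|\nabla k(y_-)\|^2+\|\nabla k(y_+)\|^2\big)d\pi .
$$
One of $y_-$ and $y_+$, call it $y$, vanishes on a set of $\pi$-measure at least $1/2$. By Cauchy-Schwarz, $\mathbb V_\pi(k(y))\ge\frac12\int k(y)^2d\pi$. In either case, $\int y\,d\pi\ge\vartheta_sD_s\ge4\eta$.

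The function $k^2$ is convex and increasing, and $k(y)^2\ge y/3$ for $y\ge3\eta$. By (A1) and Jensen's inequality,
$$
\mathcal D_s\ge2\lambda H_s(r_s)\,k(\vartheta_sD_s)^2\ge\tfrac23\lambda aD_s\ge\nu Y_s,\qquad\nu=\frac{\lambda a\delta}{9\Lambda'} .
$$

By (3), $Y_{s'}\le Y_s$ whenever $s\in\mathcal S$ and $s<s'$. Applying (3) again gives $(1+\nu(s'-s))Y_{s'}\le Y_s$ if also $s'\le t$. Iterating over fine partitions yields $Y_t\le e^{-\nu t}Y_0$. Hence $\delta u<4\Lambda'e^{-\nu t}$, and so $t<2\Lambda'/\nu=18\Lambda'^2/(\lambda a\delta)$.

Finally, $\Lambda>2$ gives $\Lambda'\le\Lambda(1+\frac12\log(1/\delta))\le\Lambda/\sqrt\delta$. ∎

We apply Lemma 2 in three ways.

(a) Since $E_s(c)\ge u\ge E_s(R)$ and $E_s$ is continuous, some $r_s\in[c,R]$ has $E_s(r_s)=u$. Then $Q_s(\rho_s>r_s)\ge u$. By Lemma 1(ii), (11) holds with $\vartheta_s=1$ and $a=u^{N-1}/N$.

(b) If $\alpha\ge1/\Lambda$, take $r_s=R$ and $\vartheta_s=1$. Lemma 1(iii) allows $a=R^{-\beta}/\Lambda$.

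(c) If $\alpha<1/\Lambda$, take $r_s=2$ and $\vartheta_s=1/R$. The first condition in (11) holds because
$$
(\rho\wedge2-c)_+\ge\frac{2-c}{R-c}\,(\rho\wedge R-c)_+ .
$$
Since $H_s(2)\ge1/(4N)$ and $R^\alpha\le e$, we may take $a=R^{-\beta}/(4eN)$.

In all cases, one of these choices gives $a\ge1/(6N\Lambda\tau(u))$, which proves the bound on $D_t$. Finally, $\mathrm{TV}(q_t,\pi)=\int(1-\rho_t)_+\,d\pi\le u+D_t$. ∎

### B.2 Proof of Theorem 2

The key step controls how fast $\rho_t$ can fall below a fixed profile. The mobility enters only through its value at that profile.

**Lemma 3.** *Let $f$ be locally Lipschitz, with $0<f\le\rho_0$ and $\int\|\nabla f\|^2/f\,d\pi<\infty$. Then*
$$
\int\frac{(f-\rho_t)_+^2}f\,d\pi\le\frac12\int_0^t\!\!\int H_s(f)\,\frac{\|\nabla f\|^2}f\,d\pi\,ds .
$$

*Proof.* Apply (3) from time $0$, with $\psi(y)=(1-y)_+^2$ and $f_n=(f\vee n^{-1})\wedge n$. The initial term is at most $1/n$. Including its sign, the integrand on the right vanishes on $\{\rho_s\ge f_n\}$. Elsewhere it equals
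$$
-\frac{2H_s(\rho_s)}{f_n}\Big(\|\nabla\rho_s\|^2-\frac{\rho_s}{f_n}\nabla\rho_s\cdot\nabla f_n\Big)\le\frac{\rho_s^2H_s(\rho_s)}{2f_n^2}\,\frac{\|\nabla f_n\|^2}{f_n}\le\frac{H_s(f_n)}2\,\frac{\|\nabla f_n\|^2}{f_n}.
$$
The first inequality completes the square, and the second is Lemma 1(i). The last expression is at most $H_s(f)\|\nabla f\|^2/(2f)$ almost everywhere. Fatou's lemma concludes. ∎

Write $R=R(u)$, $r=R(v)$ and $\mathrm{TV}_s=\mathrm{TV}(q_s,\pi)$.

**First step: choice of the profile.** The function $U(y)=Q_0(\rho_0\ge y)$ is continuous, and $U(R)=u$ because $R>2$. Let $R'$ maximize $y^\Lambda U(y)$ on $(0,R]$, and set $u'=U(R')$.

Since $R'^\Lambda\ge R^\Lambda u\ge(R/e)^\Lambda$, we have $R'\ge R/e\ge r$. Therefore $u\le u'\le v$. Up to a null set, $A(u')=\{\rho_0\ge R'\}$, so $\pi(A(u'))\le u'/r$.

Let $B=\{\rho_0\ge R'e^{-1/\Lambda}\}$. Maximality gives $u\le Q_0(B)\le eu'$. Define
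$$
g=\min\{1,\rho_0/R'\}^{\Lambda^2},\qquad f=\rho_0g .
$$
Then $f=\rho_0$ on $A(u')$, $\rho_0\ge R/e^2$ on $B$, and $g\le e^{-\Lambda}\le u/R$ outside $B$. Moreover,
$$
\|\nabla f\|^2/f\le(1+\Lambda^2)^2\,g\,\rho_0\|\nabla\log w_0\|^2. \tag{12}
$$

**Second step: the mobility at the profile.** Let $m=\min_{2\le j\le N}\rho_s(Z_j)$ with $Z_j\sim q_s$ independent. Since $E_s(y)\ge(1-1/N)\,Q_s(\rho_s>Ny)$,
$$
\mathbb P(m>Ny)\le e\,E_s(y)^{N-1}.
$$
Also $h(G(y))\le G(y)\le\min\{1,(m/y)^\beta\}$, and $E_s(r)\le v$ by (9). Splitting according to $m>Nr$, $N<m\le Nr$ and $m\le N$ gives
$$
H_s(y)\le N\Big[e\,v^{N-1}+e\,\mathrm{TV}_s^{N-1}(Nr/y)^\beta+(N/y)^\beta\Big].
$$
On $B$ we have $gf^{-\beta}=g^\alpha\rho_0^{-\beta}\le e^2R^{-\beta}$. Outside $B$ we have $gH_s(f)\le Nu/R\le Nu'R^{-\beta}$. Combining these bounds with (12) and the definition of $J(u)$,
$$
\int H_s(f)\frac{\|\nabla f\|^2}f\,d\pi\le Cu'N^2\Lambda^4J(u)\Big[v^{N-1}+R^{-\beta}+(r/R)^\beta\,\mathrm{TV}_s^{N-1}\Big]. \tag{13}
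$$

**Third step: integration in time.** Let $t_0=18N^3\Lambda^2/\lambda$. For $u_1\in[u,1)$ we have $\Lambda(u_1)\le\Lambda$. Lemma 2 at level $u_1$, with choice (a) and $\delta=1/N$, gives
$$
\mathrm{TV}_s\le(1+1/N)u_1\qquad\text{for }s\ge t_0u_1^{-(N-1)} .
$$
Hence $\mathrm{TV}_s^{N-1}\le e\max\{t_0/s,u^{N-1}\}$ for $s>t_0$, and
$$
\int_0^t\mathrm{TV}_s^{N-1}ds\le t_0+et_0(N-1)\log(1/u)+etu^{N-1}\le\frac{CN^4\Lambda^3}\lambda+etv^{N-1}. \tag{14}
$$
By Cauchy-Schwarz,
$$
\Big(\int_{A(u')}(q_0-q_t)_+\,dz\Big)^2\le u'\int\frac{(f-\rho_t)_+^2}f\,d\pi .
$$
Lemma 3, (13) and (14) now give the theorem. ∎

## Appendix C. Deferred Proofs of Sections 3.3–3.5

### C.1 Proof of Theorem 3

Let $\gamma=\min\{N-1,\beta/\kappa\}$. As $u\downarrow0$, we have $R(u)=u^{-1/\kappa+o(1)}$, $\Lambda(u)=O(\log(1/u))$ and $\tau(u)=u^{-\gamma+o(1)}$. Hölder's inequality gives $J(u)\le u^{-o(1)}$. Theorem 1 with $\delta=1$ yields $\mathrm{TV}(q_t,\pi)\le t^{-1/\gamma+o(1)}$.

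Conversely, fix $\zeta\in(0,1/2)$, define $u$ by $t=u^{-(1-2\zeta)\gamma}$, and take $v=u^{1-\zeta}$. Then
$$
tv^{N-1}\le u^{\zeta\gamma},\qquad tR(u)^{-\beta}\le u^{2\zeta\gamma+o(1)},\qquad R(v)/R(u)=u^{\zeta/\kappa+o(1)} .
$$
The bound in Theorem 2 therefore tends to zero. Since $R(v)\ge2$,
$$
\mathrm{TV}(q_t,\pi)\ge Q_t(A(u'))-\pi(A(u'))\ge(\tfrac12-o(1))\,u .
$$
Let $\zeta\downarrow0$. ∎

### C.2 Proof of Theorem 4

Below, $c_0$ denotes positive constants that do not depend on $K$, and $\Phi$ is the standard normal distribution function. For fixed $0<u<v<1$, (B2) gives
$$
\log R(u)=K+O(\sigma),\qquad\log(R(u)/R(v))\ge c_0\sigma .
$$
The first relation follows from tightness. The second holds because the distribution functions converge uniformly to a uniformly continuous limit. For fixed $u$ and $\delta$, all prefactors in Theorems 1 and 2 are thus at most $(NK)^{O(1)}=e^{o(\min\{N,K\})}$.

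Theorem 1 now gives the second limit in (4). Applied at level $u/(1+\delta)$ with $\delta$ small, it also gives the upper bound in (5).

For the first limit in (4), take any sequence of times in the stated range. Passing to a subsequence, assume $u_t\to u_\infty\in[0,1]$. We claim that
$$
\int((1-u_t)\pi-q_t)_+\,dz\to0,\qquad\int_{A(u_t)}(q_0-q_t)_+\,dz\to0. \tag{15}
$$

The first claim is trivial if $u_\infty=1$. Otherwise, fix $u\in(u_\infty,1)$. Then $t\ge e^{c_0N}u^{-(N-1)}$, so Theorem 1 applies for any fixed $\delta$. Let $\delta\downarrow0$ and $u\downarrow u_\infty$.

The second claim is trivial if $u_\infty=0$. Otherwise, fix $0<u<v<u_\infty$. Then
$$
tv^{N-1}\le e^{-c_0N},\qquad tR(u)^{-\beta}\le e^{-c_0K},\qquad(R(v)/R(u))^\beta\le e^{-c_0\sigma}.
$$
If $\log N\ll\sigma$, each term is smaller than any inverse power of $NK$. Since $A(u)\subset A(u')$, Theorem 2 gives $\int_{A(u)}(q_0-q_t)_+\,dz\to0$. Let $u\uparrow u_\infty$.

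In the Gaussian case this argument covers $N\le K^4$. For $N>K^4$, take $v=1-N^{-1/2}$ instead. Then $tv^{N-1}\le e^{K-\sqrt N/2}\le e^{-\sqrt N/4}$ eventually. Moreover,
$$
\log R(v)=K-\sqrt{2K}\,\Phi^{-1}(v) \tag{16}
$$
whenever the right side exceeds $\log2$, as it does here. Thus $\log(R(u)/R(v))\sim\sqrt{2K\log N}\gg\log(NK)$, and the same conclusion follows. This proves (15).

For $a,b,y\ge0$,
$$
(a+b-y)_+\le(a-y)_++(b-y)_++\min\{a,b\}.
$$
Apply this with $a=(1-u_t)\pi$, $b=q_0\mathbf 1_{A(u_t)}$ and $y=q_t$. By (B2), $\int\min\{\pi,q_0\}\,dz=\mathbb E\min\{w_0(Z),1\}\to0$. Since $a+b$ and $q_t$ are probability densities, (15) gives the first limit in (4).

That limit and $\int\min\{\pi,q_0\}\,dz\to0$ imply $\mathrm{TV}(q_t,\pi)=u_t+o(1)$, uniformly in the same range. If $\log t\le(1-\epsilon)\min\{N\log(1/u),\beta K\}$, then $u_t\ge u^{1-\epsilon}-o(1)$, and $u^{1-\epsilon}>u$. This gives the lower bound in (5). ∎

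### C.3 Proof of Theorem 5

Write $n=\log t$ and $\Gamma=\Gamma_N^{(\alpha)}(q_t)$, and fix $\zeta\in(0,1/4)$.

**Upper bound.** Let $c=(1-\zeta)n/N$. Apply Theorem 1 with $u=1-c$ and $\delta=N^{-3}$. The prefactor is at most $K^{O(1)}=e^{o(n)}$, and $\tau(u)\le e^{(1-\zeta+o(1))n}$. Hence $D=\int(c-\rho_t)_+\,d\pi\le N^{-3}$.

The variables $X_j=\min\{cw_t(Z_j),1\}$ lie in $[0,1]$ and have mean $\mu=c-D$. Let $Y=\sum_jX_j/(N\mu)$. Since $(cw_t(Z_j))^\beta\ge X_j$,
$$
\beta\Gamma\le\alpha\log(1/c)+\log(c/\mu)-\mathbb E\log Y,\qquad\log(c/\mu)=O(N^{-2}).
$$
We have $\mathbb EY=1$, $\mathbb V(Y)\le1/(N\mu)$ and $\mathbb E(Y-1)^4=O(n^{-2})$. Taylor's formula gives, for all $y>0$,
$$
-\log y\le(1-y)+\tfrac12(1-y)^2+C|1-y|^3+\log(1/y)\,\mathbf 1\{y<\tfrac12\}.
$$

To control the last term, note that $\log(1/Y)\le\log N+(\log\rho_t(Z_1))_+$. The event $\{Y<1/2\}$ is contained in $\{\sum_{j\ge2}X_j<N\mu/2\}$. The latter is independent of $Z_1$ and has probability at most $e^{-c_0n}$ by Chernoff's bound. By (10), the last term contributes at most $e^{-c_0n}(\log N+K+1)=o(1/n)$. Therefore
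$$
\beta\Gamma\le\alpha\log\frac N{(1-\zeta)n}+\frac{1+o(1)}{2(1-\zeta)n}. \tag{17}
$$

**Lower bound.** Apply Theorem 2 with $u=1-(1+2\zeta)n/N$ and $v=1-(1+\zeta)n/N$. The standard normal hazard rate at $y\ge0$ is at most $y+1$, and $\Phi^{-1}(v)\le\sqrt{2\log N}$. Hence $\Phi^{-1}(v)-\Phi^{-1}(u)\ge c_0/\sqrt{\log N}$. Using (16),
$$
tv^{N-1}\le e^{-\zeta n/2},\qquad tR(u)^{-\beta}\le e^{-c_0K},\qquad R(v)/R(u)\le e^{-c_0\sqrt{K/\log N}} .
$$
Each term is smaller than any inverse power of $K$.

Let $A=A(u')$ and $p=Q_t(A^c)$. We obtain $p\le(1+3\zeta)n/N$ and $\pi(A)\le e^{-K/2}$. Also $p\ge c\,\pi(A^c)-D\ge n/(2N)$.

If $\alpha>0$, Hölder's inequality on $A^c$ and on $A$ gives $\mathbb Ew_t(Z)^\beta\le p^\alpha+\pi(A)^\beta=(1+o(1))p^\alpha$. By Jensen's inequality,
$$
\beta\Gamma\ge\alpha\log\frac N{(1+3\zeta)n}-o(1).
$$

If $\alpha=0$, let $S\sim\mathrm{Binomial}(N,p)$ count the samples outside $A$. Jensen's inequality, conditionally on the indicators $\mathbf 1\{Z_j\in A\}$, gives
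$$
-\Gamma\le\mathbb E\log\Big(\frac S{Np}+\frac{\pi(A)}{1-p}\Big).
$$
Using $\log(1+y)\le y-y^2/2+y^3/3$ for $y>-1$, together with the binomial moments,
$$
\Gamma\ge\frac{1-p}{2Np}-O(n^{-2})-O(e^{-K/2})\ge\frac{1-o(1)}{2(1+3\zeta)n}.
$$
Combine these bounds with (17) and let $\zeta\downarrow0$. ∎

### C.4 Proof of Theorem 6

Let $u=1-(1-\delta)^2\omega\ge1-\omega$ and $\beta_s=1-\alpha_s$. Define
$$
r'_s=\big(\delta\,\mathbb Ew_s(Z)^{\beta_s}\big)^{-1/\beta_s}\ge1 .
$$
The Paley-Zygmund inequality gives $Q_s(\rho_s\le r'_s)\ge(1-\delta)^2\omega$, so $E_s(r'_s)\le u$. Lemma 1(iii) with $y=1/\delta$ gives $H_s(r'_s)\ge\delta^2/N$.

Thus Lemma 2 applies with $r_s=r'_s\wedge R(u)$, $\vartheta_s=1$ and $a=\delta^2/N$. For $t\ge18N\Lambda(u)^2/(\lambda\delta^4)$,
$$
\int(\omega\pi-q_t)_+\,dz\le\omega-(1-u)+\delta u\le3\delta .
$$
Finally, (10) and Markov's inequality give $R(u)\le2e^{(K+1)/u}$, which bounds $\Lambda(u)$ as required. ∎

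## Appendix D. Deferred Proof of Section 4

Consider a step at which $\|\phi_1\|\le2b$, $\|\phi_2-\phi_2^0\|\le b$, and all noise vectors satisfy $\|\xi\|\le b$. Then $7b\le\|\phi_1-\phi_2\|\le13b$.

Let $\gamma_i(z)$ be the conditional probability of component $i$ given $Z=z$. At a sample $Z=\phi_L+\xi$, the component $i\ne L$ satisfies
$$
\gamma_i(Z)\le\frac{e^{-(36b^2-b^2)/2}}{u(1-u)}\le e^{-16b^2}.
$$
Direct differentiation gives
$$
\nabla_z\log w(z)=-\sum_i\gamma_i(z)\phi_i,\qquad\nabla_{\phi_i}\log q_\phi(z)=\gamma_i(z)(z-\phi_i).
$$
In block $i$ of (1), the vector attached to this sample is therefore $-\mathbf 1\{L=i\}(\phi_i+\xi)$ for REP and $-\mathbf 1\{L=i\}\phi_i$ for DREP. In both cases the error has norm at most $e_0=14b\,e^{-16b^2}$.

The coefficients of these vectors in the update are non-negative and sum to at most one. Up to an error $e_0$, the new $\phi_1$ is thus a convex combination of the old one and points of norm at most $b$. As long as the conditions above hold, $\|\phi_1^k\|\le b+ke_0$.

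A sample with label $1$ has $\|Z\|\le3b$, so $\log w\ge-9b^2/2$. A sample with label $2$ has $\|Z\|\ge8b$, so $\log w\le-32b^2+3b^2/2$. In any batch that contains label $1$, the samples with label $2$ thus receive total weight at most $Ne^{-26\beta b^2}$.

Let $P_k$ be the proportion of the $M$ batches at step $k$ that contain only label $2$, so that $\mathbb EP_k=u^N$. Since $h(G_j)\le G_j$, the displacement of $\phi_2$ at this step is at most
$$
\Delta_k=12b\big(P_k+Ne^{-26\beta b^2}\big)+e_0 .
$$

Suppose that all $TMN$ noise vectors have norm at most $b$ and that $\sum_{k<T}\Delta_k\le b$. Then $Te_0\le b$, and induction shows that both conditions on $\phi$ persist through step $T$.

Gaussian concentration gives $\mathbb P(\|\xi\|>b)\le e^{-b^2/8}$, because $b\ge2\sqrt d$. By a union bound and Markov's inequality, the supposition fails with probability at most
$$
T\big(MNe^{-b^2/8}+12u^N+12Ne^{-26\beta b^2}+14e^{-16b^2}\big)\le T\big(12u^N+27MNe^{-\beta b^2/8}\big).\qquad∎
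$$
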